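# Exact reduction of metarules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metarules are second-order Horn clauses that tell an inductive logic programming system which clauses it may use. Earlier work shrinks sets of metarules by subsumption, entailment, or derivation. The first two can lose hypotheses, and the third can keep metarules that add nothing. We study *exact reduction*, which removes a metarule precisely when no definable relation is lost, and we ask whether a set with nothing to remove can be infinite. For dyadic Datalog we give a complete answer: every finite set $B$ of metarules is either *tame* or *wild*. If $B$ is tame, then every irredundant set that expresses $B$ is finite. Moreover, only countably many hypothesis spaces lie above $B$, and each is described by finitely many forbidden minors. If $B$ is wild, then there are infinite irredundant sets and continuum many hypothesis spaces above $B$, some of them undecidable. A set is tame exactly when it entails three specific metarules and can apply a metarule with head $P(x,x)$. We prove the dichotomy at every arity for sets that express the duplicate-free two-literal metarules. We also show that exact redundancy is NP-complete at every fixed arity of at least two.

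## 1 Introduction

An inductive logic programming (ILP) system guided by *metarules* builds a hypothesis by filling in the predicate variables of second-order clauses [15]. Two familiar metarules are *inverse* and *chain*:

$$P(x,y)\leftarrow Q(y,x)\qquad\qquad P(x,y)\leftarrow Q(x,z),R(z,y)$$

Given the relation *parent/2*, a learner can use them, with an invented predicate *inv/2*, to say that two people share a parent:

$$\mathit{shares}(x,y)\leftarrow \mathit{inv}(x,z),\mathit{parent}(z,y)\qquad\qquad \mathit{inv}(x,y)\leftarrow \mathit{parent}(y,x)$$

Each extra metarule enlarges the search, so one would like to discard those that are not needed. Cropper and Tourret [8] compare three tests for this purpose: subsumption (S), entailment (E), and derivability by SLD-resolution (D). None of them matches what a learner can actually define. For instance, consider:

$$M_1=P(x,y)\leftarrow Q(x,y)\qquad\qquad M_2=P(x,y)\leftarrow Q(x,y),R(x,y)$$

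S- and E-reduction may remove $M_2$, after which the intersection of two relations cannot be defined. D-reduction keeps both metarules, although $M_1$ adds nothing, because the learner can substitute the same predicate for $Q$ and $R$ in $M_2$.

We therefore call a metarule *exactly redundant* if every program that uses it is equivalent to a program that uses only the other metarules. This notion sheds a different light on the main negative result of [8], which rests on an infinite family of D-irreducible metarules. The family starts:

$$C_0=P(x,y)\leftarrow Q(x,u),R(x,v),S(y,u),T(y,v),U(u,v)$$

$$C_1=P(x,y)\leftarrow Q(x,u'),R(x,v'),U'(u',v'),Q'(u',u),R'(v',v),S(y,u),T(y,v),U(u,v)$$

Suppose that the learner can invent an equality predicate. Substituting it for $Q'$ and $R'$, and using one predicate for both $U$ and $U'$, turns $C_1$ into $C_0$. In the same way, every member of the family is made redundant by the next. This observation raises the question that we answer in this paper:

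> Can a set of metarules be infinite if none of its members is exactly redundant?

The answer depends on which small metarules are available. It is *no* for every dyadic set that can express inverse, chain, and the two metarules

$$P(x)\leftarrow Q(x,y)\qquad\qquad P(x,x)\leftarrow Q(x,x).$$

It becomes *yes* if any one of these four is left off the list. We locate the boundary for all finite sets of dyadic metarules.

### 1.1 Contributions

Our contributions are as follows:

- We define exact reduction and characterise it by derivation trees (Section 3).
- We show that, given a few small metarules, a metarule expresses all of its minors (Section 4).
- We construct infinite independent sets of metarules when one of three conditions fails (Section 5).
- We prove our main result, a dichotomy for all finite sets of dyadic metarules (Theorem 3). We extend it to every arity for sets that express the duplicate-free two-literal metarules (Theorem 4).
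- We show that the dichotomy also governs the number and the decidability of hypothesis spaces (Theorem 5).
- We show that the tame case implies the graph minor theorem, and that exact redundancy is NP-complete (Section 6.4).

## 2 Related work

### 2.1 Metarules

Cropper and Muggleton [7] showed that inverse and chain entail an infinite fragment of dyadic metarules. Cropper and Tourret [8] argued that entailment removes too much. They computed S-, E-, and D-reductions of several fragments and proved that dyadic Datalog has no finite D-reduction. Entailment nevertheless has an exact role in our dichotomy, since entailing inverse and chain is one of the three conditions for tameness.

Finite reductions exist if first-order variables may be unified after a derivation [22], and Patsantzis and Muggleton [16] learn metarules by specialising very general ones. In our setting, as in the learning problem of [8], the learner substitutes only for predicate variables. Glanois et al. [12] analyse which Horn clauses are generated by one particular set of templates. By contrast, we study the order formed by all sets of metarules under expressive power. To our knowledge, this order has not been classified before.

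### 2.2 Query equivalence

Equivalence of conjunctive queries is decided by homomorphisms [4], and Datalog programs are compared with such queries through their proof trees [5]. Section 3.3 adapts these standard techniques to the case where the program is unknown and only its metarules are given.

### 2.3 Operations on relations

A dyadic metarule is an operation on relations, and clones of such operations were studied by Jónsson [13] and by Börner and Pöschel [3]. Bogaerts et al. [2] determine whether several semantically defined clones are finitely generated. It is well known that relational terms can be drawn as graphs [1, 10], where the identity relation contracts an edge and the full relation deletes one. Cosme-Llópez and Pous [6] axiomatise the graphs generated by the classical operations, which are those with no $K_4$ minor. These works mostly concern particular sets of operations, whereas our dichotomy covers all extensions of an arbitrary finite set.

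### 2.4 Graph minors

We use two theorems of Robertson and Seymour [19, 20], stated in Section 4.1. The first step of Lemma 4 is the standard argument that places a highly connected graph in one part of a tree decomposition [9]. The graphs of Section 5.2 are in the spirit of known cyclic antichains for topological minors and induced minors [14, 21].

## 3 Exact reduction

### 3.1 Preliminaries

Fix an arity bound $a\ge2$.

**Definition 1 (Metarule).** A *metarule* is a connected second-order definite clause with a non-empty body such that:

- every literal has between $1$ and $a$ arguments, all of them first-order variables;
- the predicate variables are pairwise distinct;
- every first-order variable of the head occurs in the body.

We identify metarules that differ only by renaming. Following [8], $\mathcal D^a_m$ is the set of metarules with at most $m$ body literals, and $\mathcal D^a_\infty$ is the set of all metarules. The *duplicate-free* fragment $\mathcal U^a_m\subseteq\mathcal D^a_m$ consists of the metarules in which each first-order variable occurs at least twice, but never twice in one literal. We call the members of $\mathcal D^2_\infty$ *dyadic*, so a dyadic metarule may contain monadic literals. A metarule is *diagonal* if its head has a repeated variable.

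We write $V(C)$ for the set of first-order variables of $C$. The *graph* $G(C)$ has vertex set $V(C)$, and two distinct variables are adjacent when they share a literal, which may be the head. The *components* of $C$ are the connected components of its body. Because $C$ is connected, each component contains a head variable.

A *model* of a graph $H$ in a graph $G$ assigns to the vertices $v$ of $H$ pairwise disjoint, non-empty, connected *branch sets* $\beta(v)\subseteq V(G)$, so that adjacent vertices have adjacent branch sets. If there is a model, then $H$ is a *minor* of $G$. The model is *induced* if non-adjacent vertices have non-adjacent branch sets.

### 3.2 Exact reduction problem

Let $M$ be a set of metarules. An *$M$-program* is a finite set of clauses with a designated target predicate. Each clause arises from a member of $M$ by substituting predicate symbols, not necessarily distinct, for the predicate variables. Background symbols occur only in bodies, and the target is not a background symbol. Invented predicates and recursion are allowed.

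Two programs are *equivalent* if they entail the same ground target atoms from every finite set of background facts. The *hypothesis space* $\mathcal H(M)$ is the set of $M$-programs up to equivalence.

A *target clause* is an instance of a metarule with the target symbol in its head and background symbols in its body. Its *skeleton* is the metarule obtained by giving each literal its own predicate variable. A target clause is *condensed* if every substitution that maps it into itself permutes its variables. Every target clause is equivalent to a condensed one [17]. The *generic instance* of a metarule is the target clause obtained by substituting pairwise distinct symbols. It is always condensed.

**Definition 2 (Expressibility).** A set $M$ *expresses* a metarule $C$, written $M\Vdash C$, if the generic instance of $C$ is equivalent to an $M$-program. We write $M\Vdash M'$ if $M$ expresses every member of $M'$.

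**Definition 3 (X-reduction).** A metarule $C\in M$ is *exactly redundant*, or *X-redundant*, if $M\setminus\{C\}\Vdash C$. A set is *irredundant* if it has no X-redundant member. An *X-reduction* of $M$ is a finite irredundant subset that expresses $M$.

X-reduction is thus the instance of the general reduction problem of [8] given by the relation $\Vdash$.

### 3.3 Derivation trees

**Definition 4 ($M$-tree).** An *$M$-tree* is a finite rooted tree whose nodes carry variable-disjoint copies of members of $M$. Each non-root node is *attached* to a body literal of its parent that has the same arity as the node's head. At most one node is attached to each literal. A body literal with no node attached is *open*.

An attachment identifies the arguments of the literal with those of the child's head, position by position. These identifications partition the variables of the tree into *classes*. The *head* of the tree is the head of its root.

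Let $I$ be a finite set of tuples of constants. A *valuation* of a tree in $I$ is a map from classes to constants that sends the argument tuple of every open literal into $I$. The *closure* $\mathrm{cl}_M(I)$ is the least superset of $I$ closed under $M$ with predicates ignored: if an assignment sends all body tuples of a member of $M$ into the set, then it also sends the head tuple into the set.

We write $I_C$ for the set of body tuples of $C$, with the variables read as constants. We use three elementary facts.

- **(F1)** A valuation of an $M$-tree in $I$ sends the tuple of every literal of the tree into $\mathrm{cl}_M(I)$. Conversely, every tuple in $\mathrm{cl}_M(I)\setminus I$ is the value of the head of some $M$-tree under some valuation in $I$.
- **(F2)** If a map $h$ on constants satisfies $h(I)\subseteq \mathrm{cl}_M(J)$, then $h(\mathrm{cl}_M(I))\subseteq\mathrm{cl}_M(J)$.
- **(F3)** $M\models C$, in the encapsulated sense of [7, 8], if and only if some $M$-tree has a valuation in $I_C$ that sends its head to the head tuple of $C$.

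The first two follow by induction. The third holds because the predicate variables of a metarule are distinct, so after encapsulation they never constrain an inference.

**Definition 5 (Witness).** An *$M$-witness* for $C$ is a triple $(E,f,g)$, where $E$ is an $M$-tree, $f$ is a valuation of $E$ in $I_C$, and $g$ maps $V(C)$ to classes of $E$, such that:

1. $f(g(v))=v$ for all $v\in V(C)$;
2. $g$ sends the head tuple of $C$ to the head tuple of $E$;
3. $g$ sends the tuple of each body literal of $C$ to the tuple of a *chosen* open literal of $E$, and different body literals have different chosen literals.

**Theorem 1 (Witnesses).** A condensed target clause $c$ is equivalent to an $M$-program if and only if its skeleton $C$ has an $M$-witness.

*Proof.* Let $(E,f,g)$ be a witness. Give the head of $E$ the target symbol, and give each attachment a fresh invented symbol. Give each chosen literal the symbol of the corresponding literal of $c$. Give each other open literal the symbol of a body literal of $c$ onto whose tuple $f$ sends it. The result is a non-recursive $M$-program. Unfolding its invented symbols yields one clause $e$, whose variables are the classes of $E$. The map $g$ shows that $c$ subsumes $e$, and $f$ shows that $e$ subsumes $c$. So the program is equivalent to $c$.

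Conversely, let an $M$-program be equivalent to $c$. With variables read as constants, it derives the head of $c$ from the body of $c$. A proof tree gives an $M$-tree $E$, labelled with predicate symbols, and a valuation $f$. Let $e$ be the clause formed by the head and the open literals of $E$. Then $f$ maps $e$ into $c$.

The same proof tree derives the head of $e$ from the body of $e$. By equivalence $c$ does so too, and hence some substitution $g$ maps $c$ into $e$. Since $c$ is condensed, $(f\circ g)^k$ is the identity for some $k\ge1$. Replace $g$ by $g\circ(f\circ g)^{k-1}$. Now $f\circ g$ is the identity, so $g$ sends different literals to different literals, and $(E,f,g)$ is a witness. ∎

**Corollary 1 (Exactness).**

1. A condensed target clause is equivalent to an $M$-program if and only if $M$ expresses its skeleton.
2. If $M\Vdash C$, then a finite subset of $M$ expresses $C$.
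3. $M\Vdash M'$ if and only if $\mathcal H(M')\subseteq\mathcal H(M)$. In particular, $\Vdash$ is transitive.
4. If $C$ is SLD-derivable from $M$, then $M\Vdash C$. If $M\Vdash C$, then $M\models C$.

*Proof.* Theorem 1, applied to generic instances, shows that $M\Vdash C$ if and only if $C$ has an $M$-witness. This gives (1) and (2).

For (3), suppose that $M\Vdash M'$. Replace each clause of an $M'$-program by the program built from a witness for its metarule, using the symbols of that clause and fresh invented symbols. Each replacement unfolds to a clause that subsumes, and is subsumed by, the original. So the new program is equivalent to the old one. For the converse, consider generic instances.

For (4), an SLD-derivation of $C$ is a tree that unfolds to $C$ itself, which is a witness. The second implication follows from (F3). ∎

By (3), a metarule is X-redundant exactly when removing it leaves the hypothesis space unchanged. The metarules $M_1$ and $M_2$ of the introduction show that neither implication in (4) can be reversed.

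**Proposition 1 (Decidability).** For fixed $a$, deciding whether a finite set $M$ expresses $C$ is in NP.

*Proof.* The *profile* of a node of a witness records:

- the value of its head tuple;
- the chosen literals in its subtree;
- the equivalence relation that its subtree alone induces on the argument positions of its head and of those chosen literals.

Replacing a subtree by a valued tree with the same profile gives another witness. We may therefore assume that no profile repeats along a branch.

Going up a branch, the set of chosen literals can only grow, as can the equivalence relation on their positions. These data therefore change polynomially often. While they stay fixed, only polynomially many profiles are possible, because a head has at most $a$ positions. Hence polynomially many nodes have a chosen literal in their subtree.

The subtrees without chosen literals have polynomially many possible profiles. For each realisable profile, pick a valued tree of least height. By induction on height, its immediate subtrees can be taken to be picked trees as well. Sharing these trees gives a certificate of polynomial size, which is checked by computing profiles from the leaves upwards. ∎

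### 3.4 Tame and wild sets

**Definition 6 (Tame and wild).** A finite set $B\subseteq\mathcal D^a_\infty$ is:

- *tame in* $\mathcal D^a_\infty$ if every infinite sequence $C_1,C_2,\dots$ in $\mathcal D^a_\infty$ has indices $i<j$ with $B\cup\{C_j\}\Vdash C_i$;
- *wild in* $\mathcal D^a_\infty$ if there is an infinite set $W\subseteq\mathcal D^a_\infty$ with $B\cup(W\setminus\{C\})\nVdash C$ for all $C\in W$.

A set cannot be both, but it is not evident that it must be either. We will show that the following conditions decide the matter.

- **(T1)** $B$ entails inverse and chain.
- **(T2)** $B$ entails $P(x)\leftarrow Q(x,y),R(y)$.
- **(T3)** $B$ contains a diagonal metarule whose body is sent into $\mathrm{cl}_B(\{(0,0)\})$ when every variable is assigned $0$.

By (F1) and (F3), these conditions are decided by computing closures over at most three constants. For $a=2$, condition (T3) is syntactic. It says that $B$ contains a metarule with head $P(x,x)$, and that either this metarule, or some member of $B$ with a monadic head, has no monadic body literal.

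## 4 Tame sets

### 4.1 Minors of metarules

We use the following two results. The first is a special case of the labelled hypergraph theorem in [20, Section 1]. The second is the disjoint connected subgraphs algorithm of [19].

**Theorem 2 (Robertson and Seymour).** Fix a natural number $k$.

1. Let $G_1,G_2,\dots$ be finite hypergraphs. Suppose that each edge has at most $k$ ends, listed in a fixed order, and has a label from a fixed finite set. Then there are $i<j$, an injection $\lambda:E(G_i)\to E(G_j)$, and pairwise disjoint non-empty sets $\beta(v)\subseteq V(G_j)$ for $v\in V(G_i)$, such that:
   - $\lambda$ preserves labels and numbers of ends;
   - if $v$ is the $h$-th end of $e$, then the $h$-th end of $\lambda(e)$ lies in $\beta(v)$;
   - each $\beta(v)$ is connected in the graph that joins two vertices of $G_j$ when they share an edge.
2. Given a graph and vertex sets $Z_1,\dots,Z_t$ of total size at most $k$, one can decide in polynomial time whether there are pairwise disjoint connected vertex sets containing $Z_1,\dots,Z_t$ respectively.

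The *pattern* of a literal is its arity together with the partition of its positions by equal variables. The *outline* of a metarule consists of the pattern of its head, the partition of the head positions by components, and, for each part, the set of arities used in that component. There are finitely many patterns and outlines.

**Definition 7 (Minor).** A metarule $C$ is a *minor* of a metarule $D$, written $C\sqsubseteq D$, if they have the same outline and there are:

- a pattern-preserving injection $\lambda$ from the literals of $C$ to those of $D$ that sends the head to the head;
- pairwise disjoint sets $\beta(v)\subseteq V(D)$, for $v\in V(C)$, each connected in $G(D)$,

such that whenever $v$ is the $i$-th argument of a literal $L$, the $i$-th argument of $\lambda(L)$ lies in $\beta(v)$.

**Lemma 1.** Every infinite sequence $C_1,C_2,\dots$ in $\mathcal D^a_\infty$ has $i<j$ with $C_i\sqsubseteq C_j$. For fixed $C$, one can decide $C\sqsubseteq D$ in polynomial time.

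*Proof.* Pass to a subsequence with a common outline. View each literal as an edge whose ends are its variables, in order of first occurrence. Label it with its pattern and with whether it is the head. Then apply Theorem 2(1). To test $C\sqsubseteq D$, compare the outlines, enumerate the polynomially many maps $\lambda$, and apply Theorem 2(2) to each. ∎

### 4.2 Expressing minors

To obtain a minor from a metarule, a learner must neutralise some literals and use others to equate variables. The next definition says that both are possible. A set of tuples is *connected* if any two of its constants are linked by a sequence of overlapping tuples.

**Definition 8 (Saturating set).** A set $B$ is *saturating* if the following holds for every finite connected set $I$ of tuples of length at most $a$. If $t$ is a tuple over the constants of $I$ whose length occurs in $I$, then:

1. $t\in\mathrm{cl}_B(I)$;
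2. if $t$ has a repeated entry, then some $B$-tree with a valuation in $I$ has head value $t$, and any two of its head positions with equal values lie in the same class.

**Lemma 2.** If $B$ is saturating and $C\sqsubseteq D$, then $B\cup\{D\}\Vdash C$.

*Proof.* Call a literal of $D$ *spare* if it is not in the image of $\lambda$. Since $\lambda$ preserves patterns, distinct variables of a non-spare literal lie in distinct branch sets. So each $\beta(v)$ is connected by spare literals, all of which are in the body.

It follows that the branch sets of a component $K$ of $C$ lie in a single component $K'$ of $D$. This component contains the head positions of $K$. Because the outlines agree, $K\mapsto K'$ is a bijection, and $K$ and $K'$ use the same arities.

Define $f$ on $V(D)$ by sending $\beta(v)$ to $v$, and the remaining variables of each $K'$ to any variable of $K$. We build a tree with root $D$. The non-spare body literals stay open and are the chosen literals.

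The map $f$ sends a spare literal of $K'$ to a tuple $t$ over $K$, and Definition 8 applies to $t$ and the body tuples of $K$. If $t$ has a repeated entry, attach the tree given by Definition 8(2). Otherwise, leave the literal open if $t\in I_C$, and attach a tree given by (F1) if not.

The assignments agree across attachments, so together they form a valuation in $I_C$. Two variables of $\beta(v)$ that share a spare literal are identified by the tree attached to it. Hence $\beta(v)$ lies in a single class, which we take as $g(v)$. This gives a witness for $C$. ∎

**Lemma 3.** A set $B\subseteq\mathcal D^a_\infty$ is saturating in each of these cases:

1. $a=2$ and $B$ satisfies (T1)–(T3);
2. $B$ contains $\mathcal U^a_2$ and a diagonal metarule.

*Proof.* Let $I$ be connected.

(1) If $I$ contains no pair, it has at most one constant and there is nothing to prove. Otherwise, by (T1) and (F2), the pairs in $\mathrm{cl}_B(I)$ form a symmetric and transitive relation. Since $I$ is connected, this relation contains every pair of constants of $I$. By (T2), if $I$ contains one tuple of length one, then the closure contains all of them.

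It remains to treat $t=(v,v)$. By (F2), the map $0\mapsto v$ sends $\mathrm{cl}_B(\{(0,0)\})$ into $\mathrm{cl}_B(I)$. Take the diagonal metarule of (T3) as the root, assign $v$ to all its variables, and complete the tree using (F1).

(2) Let $\bar x=x_1,\dots,x_r$ be distinct variables, with $r\le a$, and let $i\ne j$. The fragment $\mathcal U^a_2$ contains the following metarules, the last three for $r\ge2$:

$$P(x_i)\leftarrow Q(\bar x),R(\bar x)\qquad\qquad P(\bar x)\leftarrow Q(x_1,\dots,x_{r-1}),R(x_r)$$

$$P(x_i,x_j)\leftarrow Q(\bar x),R(\bar x)\qquad\qquad P(\bar x)\leftarrow Q(\bar x),R(x_i,x_j)$$

The first two put every tuple of length at most $a$ over the constants of $I$ into $\mathrm{cl}_B(I)$. So for each constant $v$, the diagonal metarule with all variables assigned $v$ is the root of a valued tree. Attach copies of this tree to both body literals of the third metarule, where $i$ and $j$ are positions of a repeated head variable. We obtain a tree $E_v$ whose two head positions lie in one class, of value $v$.

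Given $t$, stack one copy of the fourth metarule for each pair $i<j$ with $t_i=t_j$, attaching each copy to the $Q$-literal of the previous one. Assign $t$ to $\bar x$ throughout, attach $E_{t_i}$ to the corresponding $R$-literal, and complete the last $Q$-literal using (F1). ∎

## 5 Wild sets

We now show that each of (T1)–(T3) is necessary. We first reduce expressibility by a whole set to a question about one of its members.

### 5.1 Localisation

**Lemma 4.** Let $M\subseteq\mathcal D^a_\infty$. Let $C$ be a dyadic metarule with two distinct head variables such that $G(C)$ is $(a+1)$-connected. If $(E,f,g)$ is an $M$-witness for $C$, then some node of $E$ has a variable in every class $g(v)$.

Suppose that the metarule $D$ at this node is dyadic, and put $\beta(v)=V(D)\cap g(v)$. Then:

1. $\beta$ is a model of $G(C)$ in $G(D)$, and $f$ has value $v$ on $\beta(v)$;
2. the branch set of each head variable of $C$ contains a head variable of $D$;
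3. if some branch set is not a singleton, then $E$ contains a diagonal metarule.

*Proof.* Say that a class is *inside* a node $s$ if it has a variable in the subtree at $s$, and *outside* $s$ if it has a variable elsewhere. For a non-root node $s$, the classes that are both inside and outside are exactly those of the head arguments of $s$. There are at most $a$ of them.

The map $g$ is injective. It sends the variables of each literal of $C$ to classes that are all inside $s$ or all outside $s$. Since $G(C)$ is $(a+1)$-connected, either all the classes $g(v)$ are inside $s$, or all of them are outside $s$.

Let $t$ be a deepest node such that all the $g(v)$ are inside $t$. It exists because the root qualifies. For every child $s$ of $t$, all the $g(v)$ are outside $s$. So any $g(v)$ inside $s$ is the class of a head argument of $s$, and hence has a variable at $t$. This proves the first claim.

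Now let the metarule $D$ at $t$ be dyadic, and let $x,y$ be the head variables of $C$. The classes $g(x)$ and $g(y)$ occur in the head of $E$. Either $t$ is the root, or both classes are inside and outside $t$. In each case they are the classes of the two head arguments of $D$. This proves (2).

Consider a sequence of identifications that joins two variables of $D$. Each time it leaves $t$, it leaves and returns through arguments of the same literal of $D$. If these arguments are distinct, the literal is not the head, because $g(x)\ne g(y)$. So each $\beta(v)$ is connected by body literals whose attached subtrees identify their two head positions. By induction on height, a tree without a diagonal metarule never identifies two of its head positions. This proves (3).

Finally, let $u$ and $v$ be adjacent in $G(C)$. If $\{u,v\}=\{x,y\}$, the head of $D$ joins their branch sets. Otherwise $u$ and $v$ share a body literal. Its chosen literal must lie in the subtree at $t$, since only $g(x)$ and $g(y)$ can be both inside and outside $t$. If it lies at $t$, it joins $\beta(u)$ and $\beta(v)$. If it lies in the subtree at a child $s$, then $g(u)$ and $g(v)$ are both inside and outside $s$, so the literal to which $s$ is attached joins $\beta(u)$ and $\beta(v)$. Together with $f(g(v))=v$, this proves (1). ∎

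### 5.2 Rings

For $n\ge3$, the *ring* $H_n$ has $2n$ *layers* in the cyclic order

$$X_0,Y_0,X_1,Y_1,\dots,X_{n-1},Y_{n-1},\qquad |X_i|=a,\quad |Y_i|=2a+1.$$

Two vertices are adjacent exactly when their layers are consecutive. We speak of *$X$-vertices* and *$Y$-vertices*.

Deleting fewer than $2a$ vertices empties at most one layer and so leaves a connected graph. Hence $H_n$ is $(a+1)$-connected. Note also that two vertices have the same neighbours exactly when they lie in the same layer.

**Lemma 5.** Let $m,n\ge3$, and let $\beta$ be a model of $H_n$ in $H_m$. Then $m=n$ in each of these cases:

1. the branch set of every $X$-vertex is a singleton;
2. the model is induced.

*Proof.* (1) The $X$-vertices have degree $4a+2$ and the $Y$-vertices have degree $2a$. So $\beta$ maps the $X$-vertices of $H_n$ injectively to $X$-vertices of $H_m$.

Let $J_n$ be the graph on the $X$-vertices of $H_n$ in which two vertices are adjacent when they have a common neighbour in $H_n$. This graph is connected and $(3a-1)$-regular.

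Adjacent vertices of $J_n$ have at least $2a+1$ common neighbours in $H_n$. The branch sets of these neighbours give $2a+1$ internally disjoint paths between the two images in $H_m$. On the other hand, a vertex of $X_i$ in $H_m$ is separated from each of its non-neighbours in $J_m$ by the $2a$ vertices of $X_{i-1}\cup X_{i+1}$. Hence $\beta$ embeds $J_n$ as a subgraph of $J_m$. Both graphs are connected and regular of the same degree, so the embedding is onto, and $m=n$.

(2) We show that all branch sets are singletons, so that (1) applies.

The *shadow* of a branch set is the set of layers that it meets. It is a connected part of the cycle of layers. If a branch set has at least two vertices, then every vertex in a layer in or next to its shadow has a neighbour in it. Consequently, distinct non-adjacent vertices of $H_n$ satisfy one of two alternatives:

- (A) their branch sets are singletons in the same layer of $H_m$;
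- (B) their shadows are disjoint, and no layer of one is next to a layer of the other.

Since the model is induced, two vertices that satisfy (A) have the same neighbours in $H_n$, and so lie in the same layer of $H_n$.

Let $u\ne v$ lie in the same layer of $H_n$, and suppose that they satisfy (B). Their shadows leave two non-empty *gaps* in the cycle of layers. Let $Z$ and $Z'$ be the two layers of $H_n$ next to the layer of $u$. For $w\in Z\cup Z'$, the set $\beta(w)$ is adjacent to both $\beta(u)$ and $\beta(v)$, so its shadow covers a whole gap.

The vertices of $Z\cup Z'$ are pairwise non-adjacent. Two of them that cover the same gap therefore satisfy (A), and so lie in the same layer. Thus all of $Z$ covers one gap and all of $Z'$ covers the other. Since $|Z|,|Z'|\ge2$, alternative (A) also shows that each gap is a single layer. Every vertex in a gap is then adjacent to $\beta(u)$.

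Take a vertex $z$ of $H_n$ outside $Z$, $Z'$, and the layer of $u$. It is adjacent to neither $u$ nor $v$, so $\beta(z)$ avoids the gaps. Its shadow therefore meets the shadow of $\beta(u)$ or of $\beta(v)$. By (A), $z$ lies in the layer of $u$ and $v$, a contradiction.

So any two vertices in one layer satisfy (A). Every layer has at least two vertices, and hence all branch sets are singletons. ∎

### 5.3 Independent metarules

**Proposition 2 (Wildness).** A finite set $B\subseteq\mathcal D^a_\infty$ that violates one of (T1)–(T3) is wild in $\mathcal D^a_\infty$.

*Proof.* Let $N=\mathrm{cl}_B(\{(0,1)\})$. By (F1) and (F3), at least one of the following cases holds, where the first three cover a failure of (T1). Fix one such case.

1. $(0,0)\notin N$ or $(1,1)\notin N$.
2. $(0,0),(1,1)\in N$ and $(1,0)\notin N$.
3. $N$ contains all four pairs, and $(0,2)\notin\mathrm{cl}_B(\{(0,1),(1,2)\})$.
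4. $(0)\notin\mathrm{cl}_B(\{(0,1),(1)\})$.
5. (T3) fails.

Define a metarule $W_n$ whose variables are the vertices of $H_n$. For each edge $xy$, with $x$ an $X$-vertex, it has a body literal with arguments $(x,y)$. We make two adjustments:

- In case 1, if $(0,0)\in N$, we reverse the arguments of all these literals.
- In case 4, we add a monadic body literal on each $Y$-vertex.

The head of $W_n$ repeats the argument tuple of one of its dyadic body literals. Thus $G(W_n)=H_n$, and every edge comes from a body literal.

Choose $n_0\ge3$ such that $H_{n_0}$ has more vertices than any member of $B$ has variables. Fix $n\ge n_0$, and put

$$M=B\cup\{W_m: m\ge n_0,\ m\ne n\},\qquad I=I_{W_n}.$$

It suffices to show that $M\nVdash W_n$. The head tuple of each $W_m$ is one of its body tuples, so $\mathrm{cl}_M(I)=\mathrm{cl}_B(I)$.

Suppose that $(E,f,g)$ is an $M$-witness for $W_n$. The metarule $D$ given by Lemma 4 has too many variables to belong to $B$. So $D=W_m$ for some $m\ne n$, and we have a model $\beta$ of $H_n$ in $H_m$. The valuation $f$ has value $v$ on $\beta(v)$, and by (F1) it sends every literal of $D$ into $\mathrm{cl}_B(I)$. In each case we contradict Lemma 5.

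*Case 1.* Send the first argument of every pair in $I$ to $0$ and the second to $1$. By our choice of direction, the $X$-vertices go to a constant $c$ with $(c,c)\notin N$. By (F2), $(v,v)\notin\mathrm{cl}_B(I)$ for every $X$-vertex $v$. So $\beta(v)$ contains no edge and is a singleton.

*Case 2.* Let $u$ and $v$ be distinct and non-adjacent in $H_n$. Send $u$, and every $y$ with $(u,y)\in I$, to $1$. Send all other vertices to $0$. No vertex is both a first and a second argument in $I$, so no pair of $I$ goes to $(1,0)$. Hence $I$ is sent into $N$. But $(u,v)$ goes to $(1,0)$, so $(u,v)\notin\mathrm{cl}_B(I)$ by (F2). The same holds for $(v,u)$. Hence the model is induced.

*Case 3.* Let $u$ and $v$ be as in case 2. Send $u$ to $0$, $v$ to $2$, and all other vertices to $1$. By (F2), the closure of $\{(0,1),(1,2)\}$ contains every pair whose entries differ by at most one, so it contains the image of $I$. It does not contain $(0,2)$, so $(u,v)\notin\mathrm{cl}_B(I)$. Again the model is induced.

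*Case 4.* Send the $X$-vertices to $0$ and the $Y$-vertices to $1$. By (F2), $(v)\notin\mathrm{cl}_B(I)$ for every $X$-vertex $v$. Every $Y$-vertex of $D$ carries a monadic literal, so $\beta(v)$ contains only $X$-vertices. These are pairwise non-adjacent, so $\beta(v)$ is a singleton.

*Case 5.* Suppose that some branch set is not a singleton. By Lemma 4(3), $E$ contains a diagonal metarule, which must belong to $B$. The valuation $f$ sends its body into $\mathrm{cl}_B(I)$. By (F2), the constant map to $0$ sends $\mathrm{cl}_B(I)$ into $\mathrm{cl}_B(\{(0,0)\})$. So (T3) holds, contrary to assumption. Hence all branch sets are singletons.

In every case Lemma 5 gives $m=n$, a contradiction. ∎

## 6 Reduction of metarules

### 6.1 Dyadic ($\mathcal D^2_\infty$) results

We can now prove our main result.

**Theorem 3 ($\mathcal D^2_\infty$ dichotomy).** A finite set $B\subseteq\mathcal D^2_\infty$ is tame in $\mathcal D^2_\infty$ if it satisfies (T1)–(T3), and wild otherwise.

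*Proof.* If the conditions hold, then $B$ is saturating by Lemma 3(1), and hence tame by Lemmas 1 and 2. Otherwise Proposition 2 applies. ∎

For instance, the four metarules listed in the introduction form a tame set. Removing inverse or chain violates (T1), removing $P(x)\leftarrow Q(x,y)$ violates (T2), and removing $P(x,x)\leftarrow Q(x,x)$ violates (T3).

### 6.2 Higher arity ($\mathcal D^a_\infty$) results

Once the duplicate-free two-literal metarules are available, a single repeated head variable decides between the two cases.

**Theorem 4 ($\mathcal D^a_\infty$ dichotomy).** Let $a\ge2$, and let $B\subseteq\mathcal D^a_\infty$ be a finite set that expresses $\mathcal U^a_2$. Then $B$ is tame in $\mathcal D^a_\infty$ if it contains a diagonal metarule, and wild otherwise.

*Proof.* If $B$ contains a diagonal metarule, then $B\cup\mathcal U^a_2$ is saturating by Lemma 3(2). By Lemma 2 and transitivity, $C\sqsubseteq D$ implies $B\cup\{D\}\Vdash C$. So $B$ is tame by Lemma 1. Otherwise (T3) fails and Proposition 2 applies. ∎

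### 6.3 Hypothesis spaces

The next theorem answers the question from the introduction. The sets $M$ in it are arbitrary subsets of $\mathcal D^a_\infty$, which need not be finite or even computable.

**Theorem 5 (Consequences of the dichotomy).** Let $B$ be as in Theorem 3 or Theorem 4. If $B$ is tame, then:

1. If $M\Vdash B$, then all but finitely many members of $M$ are X-redundant. In particular, every irredundant set that expresses $B$ is finite.
2. If $M\Vdash B$, then there is a finite set $O$ such that $M\Vdash C$ if and only if no member of $O$ is a minor of $C$. The metarules that $M$ expresses can therefore be recognised in polynomial time.
3. There are countably many hypothesis spaces containing $\mathcal H(B)$, and they have no infinite strictly decreasing chain.

If $B$ is wild, then some infinite irredundant set expresses $B$, and some $M\supseteq B$ expresses an undecidable set of metarules. Moreover, there are $2^{\aleph_0}$ hypothesis spaces containing $\mathcal H(B)$, and they have an infinite strictly decreasing chain.

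*Proof.* Let $B$ be tame. The proofs of Theorems 3 and 4 show that $C\sqsubseteq D$ implies $B\cup\{D\}\Vdash C$.

(1) By Corollary 1, some finite $M_0\subseteq M$ expresses $B$. Suppose that $M\setminus M_0$ has infinitely many members that are not X-redundant in $M$. By tameness and transitivity, two distinct such members $C$ and $D$ satisfy $M_0\cup\{D\}\Vdash C$, a contradiction.

(2) Choose metarules $C_1,C_2,\dots$ that $M$ does not express, each having none of its predecessors as a minor. By Lemma 1, this process must stop. Let $O$ be the set chosen. Every metarule that $M$ does not express then has a minor in $O$. Conversely, if $M\Vdash C$, then $M$ expresses every minor of $C$, so none of them is in $O$. The time bound follows from Lemma 1.

(3) By Corollary 1, the finite set $O$ determines $\mathcal H(M)$, which gives countability. Suppose that $\mathcal H(M_1)\supsetneq\mathcal H(M_2)\supsetneq\cdots$ all contain $\mathcal H(B)$. Choose $C_i$ expressed by $M_i$ but not by $M_{i+1}$. Tameness gives $i<j$ with $B\cup\{C_j\}\Vdash C_i$. Since $M_{i+1}$ expresses both $B$ and $C_j$, it expresses $C_i$, a contradiction.

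Now let $B$ be wild, with $W$ as in Definition 6. For $W'\subseteq W$, the members of $W$ that $B\cup W'$ expresses are exactly those in $W'$. So $W'\mapsto\mathcal H(B\cup W')$ is an order embedding of the powerset of $W$. This gives continuum many spaces and a decreasing chain. As there are only countably many algorithms, it also gives an undecidable case.

Finally, remove X-redundant members of $B$ from $B\cup W$, one at a time, until none is left. The resulting set is infinite and irredundant, and it expresses $B$. ∎

By Corollary 1(1), the test in part (2) also decides which condensed target clauses a learner with metarules $M$ can define. These clauses may repeat background predicates.

**Corollary 2 ($\mathcal D^a_\infty$ X-irreducibility).** For $a\ge2$, no irredundant subset of $\mathcal D^a_\infty$, finite or infinite, expresses $\mathcal D^a_\infty$.

*Proof.* Such a subset expresses $\mathcal D^a_2$, which is tame by Theorem 4. So it is finite by Theorem 5(1). By Lemma 4, a finite set cannot express $W_n$ for large $n$. ∎

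The finite case is a form of the classical fact that boundedly many variables do not suffice to define all operations on relations (see [2]). The additional content is that every complete set, however it is chosen, contains a metarule that can be removed without loss.

### 6.4 Two-literal ($\mathcal D^2_2$) results

Our proof of tameness uses a deep theorem. We now show that this is unavoidable, because over $\mathcal D^2_2$ expressibility contains the minor order on graphs.

**Theorem 6 (3-connected metarules).** Let $M\subseteq\mathcal D^2_\infty$ express $\mathcal D^2_2$. Let $C$ be a dyadic metarule with distinct head variables $x,y$ such that $G(C)$ is 3-connected. Then $M\Vdash C$ if and only if, for some $D\in M$, there is a model $\beta$ of $G(C)$ in $G(D)$ in which $\beta(x)$ and $\beta(y)$ each contain a head variable of $D$.

*Proof.* Necessity is Lemma 4. For sufficiency, enlarge the branch sets until they cover the connected graph $G(D)$. The head of $D$ joins two different branch sets, so each branch set is connected by body literals.

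Programs over $\mathcal D^2_2$ can form unions, intersections, inverses, projections, and products of two sets. They can also form the diagonal $\{(c,c):c\in U\}$ of a set $U$, and the set $\{c:(c,c)\in R\}$ for a relation $R$. Hence they can define the following from the background predicates of the generic instance of $C$:

- the set $\mathit{Dom}$ of constants that occur in facts of those predicates;
- for $v\in V(C)$, the set $U_v$ of members of $\mathit{Dom}$ that satisfy all body literals of $C$ whose only variable is $v$;
- for $u\ne v$, the set $R_{uv}$ of pairs in $U_u\times U_v$ that satisfy all body literals of $C$ with variable set $\{u,v\}$;
- the diagonal $R_{vv}$ of $U_v$.

In the body of $D$, use $U_v$ for each monadic literal with its argument in $\beta(v)$. Use $R_{uv}$ for each dyadic literal with its arguments in $\beta(u)$ and $\beta(v)$, in that order.

A satisfying assignment of this body is constant on each branch set. It therefore induces an assignment to $V(C)$, which satisfies every body literal of $C$ except possibly those with variable set $\{x,y\}$. Conversely, every satisfying assignment of the body of $C$ arises in this way. Inverting the head relation if necessary, and intersecting it with $R_{xy}$, gives a program equivalent to the generic instance of $C$. ∎

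Let $H$ be a connected graph with at least two vertices. Let $C_H$ have head $P(x,y)$, where $x$ and $y$ are new variables. Its body has one literal for each edge of $H$ and one for each pair in $\{x,y\}\times V(H)$.

**Corollary 3 (Graph minors).** Let $H$ and $H'$ be connected graphs with at least two vertices. Then $\mathcal D^2_2\cup\{C_{H'}\}\Vdash C_H$ if and only if $H$ is a minor of $H'$.

*Proof.* The graph $G(C_H)$ is 3-connected, so Theorem 6 applies. The graph of a member of $\mathcal D^2_2$ has at most three edges, so $D$ must be $C_{H'}$. The branch sets of $x$ and $y$ contain both head variables of $C_{H'}$, so the remaining branch sets form a model of $H$ in $H'$. Conversely, any model of $H$ in $H'$ extends by the branch sets $\{x\}$ and $\{y\}$. ∎

The tameness of $\mathcal D^2_2$ therefore implies that connected graphs are well-quasi-ordered by minors. By Higman's lemma, this is equivalent to the graph minor theorem [18].

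**Theorem 7 (X-redundancy complexity).** For every fixed $a\ge2$, deciding whether a finite set $M\subseteq\mathcal D^a_\infty$ expresses a metarule is NP-complete.

*Proof.* Membership is Proposition 1. A connected graph with $n\ge3$ vertices is Hamiltonian if and only if it has the $n$-cycle as a minor. So Corollary 3 gives a reduction from the Hamiltonian cycle problem [11]. ∎

### 6.5 Summary

Table 1 applies Theorem 3 to the reductions listed in [8] for Datalog fragments with arities 1 and 2. Each reduction entails its fragment, so (T1) and (T2) hold throughout. The three tame sets contain a diagonal metarule with no monadic body literal. The six wild sets contain no diagonal metarule.

| Fragment | S-reduction | E-reduction | D-reduction |
|---|---|---|---|
| Datalog, $\mathcal D^2_5$ | tame | wild | tame |
| Singleton-free, $\mathcal K^2_5$ | wild | wild | tame |
| Duplicate-free, $\mathcal U^2_5$ | wild | wild | wild |

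*Table 1: Classification in $\mathcal D^2_\infty$ of the reductions computed in [8].*

Each wild set in the table becomes tame when $P(x,x)\leftarrow Q(x,x)$ is added.

## 7 Conclusions and further work

We have studied the form of reduction that preserves exactly what a learner can define, and asked whether an irredundant set of metarules can be infinite. For dyadic metarules, three simple conditions on the available metarules give a complete answer. When they hold, irredundant sets are finite and every hypothesis space has a finite description by forbidden minors. When any of them fails, infinitely many metarules are mutually independent. There is no intermediate case.

### 7.1 Limitations and future work

For arities above two, Theorem 4 assumes that the duplicate-free two-literal metarules are expressible. Conditions (T1)–(T3) remain necessary for tameness without this assumption, but we do not have a full classification.

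Our metarules have distinct predicate variables and no constants. Programs may be recursive, but we do not cover metarules that force recursion, or curry metarules.

The polynomial-time test of Theorem 5 exists for each fixed $M$, but our proof does not compute the forbidden minors. It would be useful to bound their size when $M$ is finite.

Finally, exact reduction preserves definable relations but not the size of the smallest program that defines them. Removing a metarule may therefore make some hypotheses harder to find. We have not measured this effect experimentally.
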